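# Price-Making Mobile Energy Storage: Near-Optimal Relocation on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the joint operation of a DC power network and a fleet of lossless mobile storage units that is large enough to change prices. Agwan, Qin, Poolla and Varaiya solved this relocation problem under a small storage assumption. We determine on which topologies that assumption can be dropped. Suppose that the units have comparable sizes and bounded charging times, have few distinct sets of admissible buses with a common depot, make short trips in a two-dimensional region, and start neither nearly empty nor nearly full. On networks of bounded treewidth, which include radial networks, we give an approximation scheme whose running time is polynomial in the input size and the magnitude of the data. It loses an $\varepsilon$ fraction of the optimal dispatch saving, an $\varepsilon$ fraction of the cost of driving nonstop, and a chosen additive tolerance. On planar networks, it is NP-hard to decide whether the fleet can save anything. Unless P = NP, bounded treewidth is therefore the exact dividing line among minor-closed families. For identical rapid units that start empty and are placed and moved at no cost, we obtain $1/9$ of the optimum on radial networks, in expectation and up to the tolerance, and show that achieving any ratio is NP-hard at treewidth two.

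## I. Introduction

A battery on wheels can be sent to wherever a power network is congested, and sent elsewhere when the congestion moves. It is especially useful where a few megawatt-hours matter, as on an overloaded feeder or in a load pocket. In exactly these places, its arrival changes the price that attracted it.

Agwan et al. [1] formulated the problem of dispatching a network of $n$ buses while relocating $K$ storage units over $T$ periods. There are about $n^{KT}$ relocation patterns. They showed that when the fleet is small, each unit can be routed separately against fixed locational marginal prices (LMPs). Without that assumption, units compete for the same loads, can pass energy to one another, and interact through loop flows. To our knowledge, it has not been known when this problem can be solved even approximately.

### A. Contribution and paper organization

We first prove a structural result that holds on every network. Consider a *regular* fleet: one with comparable capacities, bounded charging times, few admissible sets, a common depot and short trips in a two-dimensional region. If it starts partly charged, any plan can be modified at little loss so that all units meet at the depot at bounded intervals (Theorem 3). The interval does not depend on $n$, $K$, $T$ or the costs.

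We use these meetings to build an approximation scheme for such fleets on networks of bounded treewidth (Theorem 4). It covers power limits, travel times and relocation costs. Its dispatch loss is a fraction of what the fleet itself saves, up to a chosen tolerance. Its travel loss is a fraction of the cost of driving nonstop. On planar networks no approximation is possible unless P = NP (Theorem 1), which completes a classification of minor-closed families (Corollary 1).

The units in the model of [1] start empty. In that case the scheme incurs a further one-time error, independent of $T$ (Corollary 2). Theorem 2 shows that this error cannot be removed at treewidth two, while identical rapid units with free placement and relocation still admit a constant ratio on radial networks.

The exponent in the running time of the scheme is large. The result identifies what is tractable, and is not a method ready for practical use.

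Section II gives the model and Section III the optimization problem. Section IV treats rapid storage, Section V treats general storage, and Section VI concludes. Proofs are in the appendices.

### B. Related literature

The closest work is [1], whose model we use. He et al. [2] evaluate portable storage numerically, and note that price-taking becomes doubtful once storage relieves the congestion. Recent fleet scheduling models address demand charges [3] and distribution resilience [4]. Khodabakhsh et al. [5] give hardness results and approximation algorithms for sending vehicles to locations designated by a utility. Qin et al. [6] study when the placement of stationary storage is submodular. Lagrangian methods such as [7] are effective when units greatly outnumber coupling constraints. Our guarantee needs no such relation between $K$ and $nT$.

Several of our tools are classical. Dynamic programming over counts of rounded sizes follows Hochbaum and Shmoys [8]. Discretizing power flow on a tree decomposition follows Bienstock and Muñoz [9]. The repeated halving in Theorem 3 is the rounding technique of Lovász, Spencer and Vesztergombi [10]. Theorem 1 draws on the hardness of sparse solutions of linear systems [11] and on planar crossover circuits [12]. Hardness results for the related problem of line switching appear in [13].

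## II. Models of the Grid, the Fleet, and Travel

### A. Notation

Let $[n]=\{1,\dots,n\}$. We write $z_+$ and $z_-$ for the positive and negative parts of $z$, and $\lfloor z\rfloor_h$ for $z$ rounded down to a multiple of $h$. Each period has length $1$, and energy is scaled so that the largest storage capacity is $1$. All data are rational, and the input lists every unit and every period.

### B. Power network

The network is connected and has $n$ buses and $m$ lines. Line $e$ has susceptance $y_e$ and finite limit $\bar f_e\ge0$. In period $t$, bus $i$ has load $d_i(t)$ and a convex generation cost $C_{i,t}:\mathbb R\to\mathbb R$, which is quadratic or piecewise linear. If storage withdraws $x\in\mathbb R^n$, the dispatch cost is

$$
\begin{aligned}
J_t(x)=\min_{\theta,g}\ &\sum_i C_{i,t}(g_i)\\
\text{s.t. }\ &g_i=d_i(t)+x_i+\sum_{e=\{i,j\}}y_e(\theta_i-\theta_j),\quad i\in[n],\\
&|y_e(\theta_i-\theta_j)|\le\bar f_e\quad\text{for each line }e=\{i,j\}.
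\end{aligned}
$$

The function $J_t$ is finite and convex. For $x\in[-K,K]^n$, generation stays in a bounded range. Let $\Lambda$ bound the absolute slopes of the costs on that range. Local generators can absorb any change in $x$, so $J_t$ is $\Lambda$-Lipschitz there in the $\ell_1$ norm.

Scaling all susceptances does not change $J_t$, so we take them to be integers. Let $W\ge1$ be such that $\Lambda\le W$, every $y_e\le W$, and every nonzero limit lies in $[1/W,W]$. An algorithm with tolerance $\eta\in(0,1]$ is called *efficient* if its running time is polynomial in the input length, $W$ and $1/\eta$. All our hard instances have polynomially bounded $W$.

### C. Mobile energy storage

Unit $k\in[K]$ has capacity $\bar s_k$, power rating $\bar u_k$ and a set $\mathcal I_k$ of admissible buses. In period $t$ it is connected at $i_k(t)\in\mathcal I_k$ and charges by $u_k(t)$, which may be negative. Its state of charge (SoC) satisfies

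$$s_k(t)=s_k(t-1)+u_k(t)\in[0,\bar s_k].$$

The initial SoC $s_k(0)$ is given. So is the initial bus $i_k(1)$, unless stated otherwise.

### D. Transportation model

The travel time from bus $i$ to bus $j$ is $D_{ij}\le1$, and travel costs $\kappa\ge0$ per unit time. A unit first charges and then travels, so

$$|u_k(t)|\le\bar u_k\big(1-D_{i_k(t),i_k(t+1)}\big).\tag{1}$$

## III. Dispatch and Relocation with Price Impact

A *plan* $P$ consists of feasible routes and charging schedules for all units. Its withdrawals are $x_i(t)=\sum_{k:i_k(t)=i}u_k(t)$. Its dispatch saving and relocation cost are

$$V(P)=\sum_{t=1}^T\big[J_t(0)-J_t(x(t))\big],\qquad R(P)=\kappa\sum_{k,t}D_{i_k(t),i_k(t+1)}.$$

The optimal relocation problem of [1] is equivalent to maximizing $V(P)-R(P)$. When $\kappa=0$, we denote the optimum by $V^\star$. We measure error against the saving because the total system cost can be so large that even an idle fleet approximates it well.

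*Example 1: fixed prices can mislead.* Take $T=2$, free instantaneous travel, units with $\bar s_k=\bar u_k=1$, and lines of limit zero. Energy is free in period 1. In period 2, one bus has a tiny load $\xi$ and cost $2g_+$, while $K$ other buses have load $1$ and cost $g_+$. Routing against fixed LMPs sends every unit to the first bus and saves $2\xi$. Spreading the units out saves $K$.

Our algorithms access the network through the following one-period problem. Each bus has an explicit list of *options*. An option specifies a withdrawal $x_i\in[-K,K]$ and a *tally*, which is a vector in a box $\mathcal B=\prod_r\{0,\dots,B_r\}$. Given a target in $\mathcal B$, we must choose one option per bus, with tallies summing to the target, so as to minimize $J_t(x)$.

**Lemma 1 (One period).** *On networks of bounded treewidth, this problem can be solved within additive error $\eta$, or declared infeasible, in time polynomial in the input length, $|\mathcal B|$, $W$ and $1/\eta$.*

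## IV. Rapid Mobile Storage

In this section the units are identical, with $\bar s_k=\bar u_k=1$ and a common admissible set, and $D=0$ and $\kappa=0$. Constraint (1) is then redundant.

### A. Planar networks

**Theorem 1 (No approximation on planar networks).** *For identical rapid units with any initial SoC, it is NP-hard to distinguish $V^\star=0$ from $V^\star\ge1/3$. This holds on planar networks with $T=2$ and $W=5$.*

The cause is the loop externality discussed in [1]. Kirchhoff's voltage law can make a profitable transfer depend on many lines being relieved at once, so that an incomplete placement earns nothing. The construction uses piecewise linear costs. The proof also shows that with the strictly convex quadratic costs of [1], achieving a ratio of $n^{-c}$ is NP-hard for every fixed $c$.

### B. Empty fleets with and without loops

**Theorem 2 (Empty fleets).** *Consider identical rapid units that start empty, at buses chosen by the operator.*

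*(a) On radial networks, an efficient randomized algorithm finds a plan with expected saving at least $V^\star/9-\eta$.*

*(b) On networks of treewidth two, it is NP-hard to distinguish $V^\star=0$ from $V^\star\ge1$. This also holds with prescribed initial buses.*

Part (a) compares the fleet with one battery of capacity $K$ that can be plugged into $K$ buses per period. On a radial network, each pickup and delivery of that battery can be scaled down separately. With loops, they may be useful only in exact proportions. An empty fleet has no spare energy with which to cover a mismatch, and this leads to part (b).

## V. General Mobile Storage

We now restore power limits, travel times and relocation costs. Fix a constant $\delta\in(0,1/2]$.

**Assumption 1 (Regular fleet).**

- (a) Every unit has $\bar s_k\ge\delta$ and $\bar u_k\ge\delta$.
- (b) There are at most $1/\delta$ distinct admissible sets. They contain a common bus, called the *depot*.
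- (c) $D$ is a pseudometric with $D_{ij}\le1-\delta$. There are given points $z_i\in[0,1]^2$ with $D_{ij}\le\|z_i-z_j\|_\infty/\delta$.

**Assumption 2 (Partial initial charge).** Every unit has $\delta\bar s_k\le s_k(0)\le(1-\delta)\bar s_k$.

The geometric condition allows straight-line travel, as well as roads with bounded detours. The case studies in [1] start at 40% charge and so satisfy Assumption 2. Neither assumption compares storage with the grid: one unit may be larger than every line limit.

### A. Periodic meetings

A *meeting* is a period in which every unit is connected at the depot. A plan has *slack $\sigma$* if $\sigma\le s_k(t)\le\bar s_k-\sigma$ throughout and (1) always holds with $\sigma$ to spare.

**Theorem 3 (Periodic meetings).** *Under Assumptions 1 and 2, for each $\varepsilon\in(0,1/2]$ there is $L=O(\varepsilon^{-2}\delta^{-5})$ with the following property. On any network, for every plan $P$ there is a plan $P'$ with slack $\varepsilon\delta^2/2$ that has a meeting in every $L$ consecutive periods and satisfies*

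$$V(P')\ge(1-\varepsilon)V(P),\qquad R(P')\le R(P)+\varepsilon\kappa KT.$$

Simply interrupting the plan at regular times does not work. The skipped periods change the energy in the fleet, and these changes accumulate. The saving may also be a small difference between large costs and large benefits.

The proof skips only intervals over which the fleet's total energy nearly returns to its starting level. It selects them so that both the accumulated imbalance and the saving are controlled. The only property of the grid that it uses is convexity of $J_t$.

### B. Near-optimal relocation

**Theorem 4 (Approximation scheme).** *Fix $\varepsilon\in(0,1/2]$, $\delta$ and a bound on the treewidth. Under Assumptions 1 and 2, an efficient deterministic algorithm finds a plan $\widehat P$ such that*

$$V(\widehat P)-R(\widehat P)\ge(1-\varepsilon)V(P)-R(P)-\varepsilon\kappa KT-\eta\tag{2}$$

*for every plan $P$ with $V(P)\ge0$, and in particular for an optimal plan.*

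The plan respects every line, energy and power limit exactly. When $\kappa=0$, it saves at least $(1-\varepsilon)V^\star-\eta$. The term $\kappa KT$ is the cost of keeping every unit on the road for the whole horizon.

**Algorithm 1: Relocation with price impact**

1. Describe each unit by its rounded ratings, admissible set, geographic cell and coarse SoC.
2. Build a time-extended graph. A node records how many units have each description, the fleet's total energy on a fine grid, and the time since the last meeting.
3. Compute the arc weights with Lemma 1, and find a longest path with a meeting in every $L$ periods.
4. Follow that path. At each meeting, exchange energy so that all units deviate equally from their coarse SoCs.

Only the descriptions are coarse. Withdrawals are chosen on the fine grid, so small but valuable deliveries are retained. The meetings keep the resulting SoC errors from growing with $T$. The running time contains a factor $(K+1)^{(\varepsilon\delta)^{-O(1)}}$.

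**Corollary 1 (Classification of topologies).** *Assume P $\ne$ NP. Let $\mathcal G$ be a minor-closed family of graphs, and consider instances on $\mathcal G$ satisfying Assumptions 1 and 2. If $\mathcal G$ has bounded treewidth, (2) is efficiently attainable for every fixed $\varepsilon$. Otherwise, no efficient deterministic algorithm guarantees a saving of $cV^\star-\eta$ for any fixed $c>0$, even when $\kappa=0$.*

**Corollary 2 (Any initial charge).** *Theorem 4 holds without Assumption 2, and thus for empty fleets, if a further term $\varepsilon\Lambda K$ is subtracted in (2).*

### C. Limits of the guarantee

By Theorem 2(b), the extra term in Corollary 2 cannot be dropped unless P = NP. Two other features of the scheme are also unavoidable.

**Proposition 1.** *Assume P $\ne$ NP. Even on star networks under Assumptions 1 and 2:*

*(a) the running time in Theorem 4 cannot be made polynomial in $1/\varepsilon$ as well;*

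*(b) the term $\varepsilon\kappa KT$ cannot be removed from (2).*

## VI. Conclusion

For regular, partly charged fleets, the small storage assumption can be dropped on networks of bounded treewidth. Unless P = NP, it cannot be dropped on any other minor-closed family. Periodic meetings reduce the multi-period problem to one-period placement problems, so the remaining difficulty lies in the network.

We have not treated charging losses, stationary units away from the depot, or unbounded ratios between capacities. It also remains open whether empty fleets on radial networks admit a scheme without the extra term of Corollary 2.

## Appendix A. Proof for Section III

*Proof of Lemma 1.* Fix one angle at zero, so all feasible angles lie in $[-nW,nW]$. Put $\xi=\eta/(4mW^4)$. Multiply the optimal angles by $1-W^2\xi$ and round them down to multiples of $\xi$.

Equal angles stay equal, so lines of limit zero remain feasible. Every other line permits an angle difference of at least $W^{-2}$, so the scaling leaves room $\xi$ for the rounding. Each flow changes by at most $2W^3\xi$, and the cost by at most $4mW^4\xi=\eta$. It therefore suffices to search over angles in $\xi\mathbb Z$, for which all flows also lie in $\xi\mathbb Z$.

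Use a nice tree decomposition in which each line is introduced once [14, Ch. 7]. A dynamic programming state records:

- the angle of each bus in the bag;
- the outflow of each such bus on the lines introduced so far;
- the total tally of the buses already forgotten.

When a line is introduced, check its limit and update the two outflows. When a bus is forgotten, choose its option and pay its generation cost, which is now determined. At a join, require equal angles and add outflows, tallies and costs. Bags have bounded size, so the number of states is polynomial. ∎

## Appendix B. Proofs for Section IV

A *tie* is a line of susceptance $1$ and limit $0$. It carries no flow and forces equal angles at its ends.

### Proof of Theorem 1

We reduce from the following NP-complete problem [15]. Given $3K$ elements and a family of triples, with each element in exactly three triples, decide whether $K$ triples cover all elements.

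All loads are zero. All costs are zero in period 1, so the units can enter period 2 with any SoCs and admissible locations. In period 2, a *free* bus has cost $0$, a *rigid* bus has cost $5|g|$, and one bus $o$ has cost $g$. Ordinary lines have susceptance $1$ and limit $1$. They form the following disjoint stars:

- for each triple $j$, a rigid bus $p_j$ joined to a free bus $p'_j$;
- for each element $i$, a rigid bus $r_i$ joined to three free buses $r_{ij}$, one for each triple $j$ containing $i$;
- a free bus $z$ joined to $o$.

Add the ties $p'_jo$, $r_{ij}p_j$ and $r_iz$. Only the buses $p_j$ are admissible.

To make the network planar, place the buses on a circle with each star consecutive. Draw the stars outside the circle and the ties as chords, with no three crossing at one point. Replace each crossing by a path of ordinary lines through new buses

$$b',\ m_1,\ a,\ m_2,\ b,\ m_3,\ a',$$

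with ties $m_1m_2$ and $m_2m_3$. The buses $m_1,m_2,m_3$ are rigid and the others are free. Attach the two halves of one crossing tie to $a,a'$, and those of the other to $b,b'$. This is planar when the path is drawn on a small circle with its two ties inside.

Power balance gives

$$\theta_b-\theta_{b'}=g_{m_1}-g_{m_2},\qquad \theta_{a'}-\theta_a=g_{m_2}-g_{m_3}.$$

Let $G$ be the sum of $|g|$ over rigid buses. The ends of each original tie then differ in angle by at most $G$. The dispatch cost is $5G-(\theta_z-\theta_o)$.

Suppose some element $i$ has no unit at any of its three triples. For those triples, $\theta_{p_j}-\theta_{p'_j}=g_{p_j}$, so $|\theta_{r_{ij}}-\theta_o|\le3G$. Balance at $r_i$ gives $|\theta_{r_i}-\theta_o|\le4G$, and hence $|\theta_z-\theta_o|\le5G$. The cost is nonnegative. Thus $J_2(0)=0$, and $V^\star=0$ if there is no cover.

If there is a cover, it is exact. Discharge $1$ at each chosen $p_j$. Give angle $1$ to those buses and their copies $r_{ij}$, angle $1/3$ to $z$ and every $r_i$, and angle $0$ to the other original buses. Extend these angles through the crossings with $G=0$. All angles lie in $[0,1]$, so all limits hold, and the saving is $1/3$.

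For strictly convex quadratic costs, replace $5|g|$ by $Ng^2$ and add $g^2/N$ to every other cost. With an uncovered element, the cost is at least $NG^2/n-5G\ge-25n/(4N)$. The two cases become $V^\star=O(n/N)$ and $V^\star\ge1/3-O(n^2/N)$. Take $N$ to be a large power of $n$. ∎

### Proof of Theorem 2(a)

*1) A pooled relaxation.* Allow any withdrawals $x(t)$ supported on at most $K$ admissible buses. Put $A_t=\sum_i x_i(t)_+$ and $B_t=\sum_i x_i(t)_-$, and require

$$S_0=0,\qquad B_t\le S_{t-1},\qquad S_t=S_{t-1}+A_t-B_t\le K.$$

Every plan satisfies these conditions. Rounding its SoCs down to a grid of step $\zeta$ changes its saving by at most $\Lambda KT\zeta$. Apply Lemma 1 with tallies $(\mathbf 1_{x_i\ne0},(x_i)_+/\zeta,(x_i)_-/\zeta)$, and run a dynamic program over $S_t$. With $\zeta=\eta/(2WKT)$ and tolerance $\eta/(2T)$ per period, this finds a relaxed solution with saving at least $V^\star-\eta$.

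*2) Separating the visits.* Fix $t$, and subtract an optimal dispatch for $0$ from one for $x(t)$. Regard the generator and the storage at each bus as separate terminals. Decompose the difference into paths between terminals, each following the direction of the flow difference on every line.

Scale the paths by arbitrary factors in $[0,1]$. Every line flow stays between its two original values. On a tree any line flows are realized by angles, so the result is feasible.

Distribute each generator's cost reduction, which may be negative, among its paths in proportion to their flows. This gives each path a value. The values sum to the period's saving. By convexity, the saving of the scaled dispatch is at least the correspondingly scaled sum of values.

A path between two generators has nonpositive value, since the dispatch for $0$ was optimal. A path between two storage terminals has value zero. Delete both kinds. This reduces $A_t$ and $B_t$ equally and preserves the relaxed constraints.

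What remains is a set of at most $K$ pickups and deliveries $j$, with amounts $a_j>0$ and values $c_j$. The sum of the $c_j$ is at least the original saving. Serving any fractions $\lambda_j\in[0,1]$ of them saves at least $\sum_j\lambda_jc_j$.

*3) Assigning the units.* Put $\pi_j=a_j/A_t$ for a pickup and $\pi_j=a_j/B_t$ for a delivery. Let $q_j=(1/K+\pi_j)/3$, so $\sum_jq_j\le1$.

Lay disjoint intervals of lengths $Kq_j$ in $[0,K)$. Assign the points $U,U+1,\dots,U+K-1$ to the units in random order, with $U$ uniform on $[0,1)$. A unit goes to visit $j$ if its point is in interval $j$, and idles if it is in none. Each unit goes to $j$ with probability $q_j$, and at most $\lceil Kq_j\rceil\le3Kq_j$ units go there. Do this independently in each period.

Let $\phi_k^+(t)=\pi_j/q_j$ if unit $k$ is at pickup $j$, and $0$ otherwise. Define $\phi_k^-(t)$ likewise for deliveries, with $\phi_k^-(T+1)=1$. These variables are at most $3$, and have mean $1$ whenever the corresponding total amount is positive.

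Match pooled energy first in, first out. Let $M_{tt'}$ be the amount picked up in period $t$ and delivered in period $t'>t$, where $t'=T+1$ denotes leftover energy. Let unit $k$ carry

$$\frac{M_{tt'}\,\phi_k^+(t)\,\phi_k^-(t')}{9K}$$

from $t$ to $t'$. Its SoC at time $\tau$ lies between $0$ and $S_\tau/K\le1$. The total charged at pickup $j$ is at most

$$3Kq_j\cdot\frac{\pi_j}{q_j}\cdot\frac{3A_t}{9K}=a_j,$$

and by independence its mean is exactly $a_j/9$. The same calculation holds for deliveries. Step 2 now gives an expected saving of at least $(V^\star-\eta)/9$. ∎

### Proof of Theorem 2(b)

We use 3-Partition [16]. It is strongly NP-complete to decide whether integers $a_1,\dots,a_K\in[B]$ with sum $MB$ can be split into $M$ groups of sum $B$.

Take $T=2$ and zero loads. The admissible buses are $K$ pickup buses and $M$ delivery buses. Join pickup bus $j$ to a bus $o_1$ with susceptance $a_j$, and each delivery bus to a bus $o_2$ with susceptance $B$. These lines have limit $1$. Tie all pickup buses to a bus $z_1$, all delivery buses to a bus $z_2$, and $o_1$ to $o_2$. The treewidth is two.

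Bus $o_1$ has cost $(B-1)g$ in period 1, and bus $o_2$ has cost $Bg$ in period 2. Every other cost is $3MB|g|$. Let $G$ be the total of $|g|$ over these other buses and periods.

The ties force the flow into pickup bus $j$ in period 1 to have the form $a_j\phi_1$. They force the flow out of each delivery bus in period 2 to have the form $B\phi_2$. The total cost is

$$MB\big[(B-1)\phi_1-B\phi_2+3G\big].\tag{3}$$

Let $Z$ be the least energy that the fleet brings to any delivery bus. Then $B\phi_2\le Z+G$.

If $\phi_1\le G$, the fleet holds at most $MB\phi_1+G$ after period 1. Hence $Z\le B\phi_1+G\le(B-1)\phi_1+2G$, and (3) is nonnegative. This case includes the idle fleet, so the cost without storage is zero.

If $\phi_1>G$, storage at pickup bus $j$ charges $a_j\phi_1+g_j>0$. Each pickup bus therefore holds exactly one unit. If no partition exists, some delivery bus receives units whose $a_j$ sum to at most $B-1$. Then $Z\le(B-1)\phi_1+G$, and (3) is again nonnegative. Thus $V^\star=0$.

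If a partition exists, start unit $j$ at pickup bus $j$ and deliver according to the partition. This gives $\phi_1=\phi_2=1/B$, $G=0$ and a saving of $M\ge1$. ∎

## Appendix C. Proofs for Section V

### Proof of Theorem 3

Let $q$ be the least power of two with $q\ge10/(\varepsilon\delta^2)$. Put

$$\sigma=\frac{\varepsilon\delta^2}{2},\quad w=\Big\lceil\frac2\delta\Big\rceil+2,\quad \ell=wq^2,\quad \alpha=1-\varepsilon,\quad \beta=\frac{\alpha}{q-1}.$$

Then $\beta\le1/q$ and $\alpha+\beta\le1-\varepsilon/2$. For the plan $P$, let $v_t=J_t(0)-J_t(x(t))$ and $\mu(t)=\frac1K\sum_ks_k(t)\in[0,1]$.

*1) Candidate intervals.* Divide the horizon into blocks of $\ell$ periods and a shorter remainder. Each block has $q^2+1$ times spaced $w$ apart, including its endpoints. By the pigeonhole principle, some $q+1$ of them, $t_0<\dots<t_q$, have values of $\mu$ within $1/q$ of one another.

For $r\in[q]$, *choice $r$* for this block assigns the scale factors

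$$
c_t=\begin{cases}
0,&t\in(t_{r-1},t_r],\\
\alpha+\beta,&t\in(t_0,t_q]\setminus(t_{r-1},t_r],\\
\alpha,&\text{elsewhere in the block.}
\end{cases}
$$

We call $(t_{r-1},t_r]$ the skipped interval. On the remainder, put $c_t=\alpha$. For every $t$, the average of $c_t$ over the $q$ choices is exactly $\alpha$.

The *value* of a choice is $\sum c_tv_t$, and its *drift* is $\sum(c_t-\alpha)(\mu(t)-\mu(t-1))$, both summed over the block. The drift equals

$$\beta\big(\mu(t_q)-\mu(t_0)\big)-(\alpha+\beta)\big(\mu(t_r)-\mu(t_{r-1})\big).$$

So the drifts of a block average to zero, and any two differ by at most $2/q$.

*2) One choice per block.* Initially give every choice weight $1/q$. While the common weight is $p<1$, pair the surviving choices within each block, keep one from each pair, and double its weight.

Each pair changes the weighted drift by at most $2p/q$ in absolute value, with a sign that we choose. Process the pairs in block order, always choosing the sign opposite to the running sum. All partial sums of the changes are then at most $2p/q$ in absolute value. If the total weighted value has decreased, reverse every decision in this round. The value then increases, and the bound on partial sums is unaffected.

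The weights $p=1/q,2/q,\dots,1/2$ sum to less than $1$. We end with one choice per block such that

$$\sum_tc_tv_t\ge\alpha V(P),\tag{4}$$

and such that

$$\rho(t):=\sum_{\tau\le t}(c_\tau-\alpha)\big(\mu(\tau)-\mu(\tau-1)\big)$$

satisfies $|\rho|\le2/q$ at every block boundary. From the end of a skipped interval to the end of its block, $\rho$ changes by at most $\beta$. Hence $|\rho|\le3/q$ at the end of each skipped interval.

*3) The new SoCs.* Outside the skipped intervals, keep the routes of $P$ and charge $c_tu_k(t)$. At times not strictly inside a skipped interval, write

$$s'_k(t)=\varepsilon s_k(0)+\alpha s_k(t)+e_k(t).$$

Thus $e_k(0)=0$, and $e_k$ increases by $(c_t-\alpha)u_k(t)$ in each unskipped period. At the end $t_r$ of a skipped interval, prescribe $e_k(t_r)=\rho(t_r)$ for every $k$.

By induction, the mean of the $e_k(t)$ is $\rho(t)$. The mean SoC is therefore $\mu(0)+\sum_{\tau\le t}c_\tau(\mu(\tau)-\mu(\tau-1))$. In particular, the fleet has the same total energy at both ends of a skipped interval.

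In any stretch of unskipped periods, $c_t-\alpha$ equals $\beta$ on at most two intervals and is zero elsewhere. The sum of $u_k(t)$ over any interval is at most $1$ in absolute value. So $|e_k(t)|\le3/q+2\beta\le\sigma$.

By Assumptions 1(a) and 2, $\varepsilon s_k(0)+\alpha s_k(t)$ is at least $2\sigma$ away from both $0$ and $\bar s_k$. Hence $s'_k(t)\in[\sigma,\bar s_k-\sigma]$. The right side of (1) is at least $\delta^2$ and $c_t\le1-\varepsilon/2$, so the power limits also have slack $\sigma$.

*4) The meetings.* In the first period of a skipped interval, all units travel to the depot without charging. In its last period, they travel back to their routes without charging. At least $w-2\ge2/\delta$ periods lie in between. During them, the units stay at the depot and change their SoCs linearly to the prescribed values.

This uses power at most $\delta/2\le\bar u_k-\sigma$ and preserves the SoC slack. Total energy is constant, so the grid sees no withdrawal.

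In every period, $P'$ thus withdraws $c_tx(t)$. By convexity it saves at least $c_tv_t$, and (4) gives the bound on $V(P')$. Each block adds at most $2\kappa K$ to the relocation cost, and $2/\ell\le\varepsilon$. Finally, any $L=2\ell$ consecutive periods contain a whole block, and so contain a meeting. ∎

### Proof of Theorem 4

We may cap each $\bar u_k$ at $1/\delta$, since (1) is then implied by $|u_k(t)|\le1$. Take $\sigma$ and $L$ from Theorem 3, and put

$$h=\frac{\sigma\delta}{16L},\qquad \zeta=\min\Big\{h,\frac{\eta}{2WKT}\Big\}.$$

*1) States and moves.* Partition the unit square into cells of side at most $\delta h$, and choose a representative bus in each occupied cell. Let $\widehat D_{aa'}$ be the travel time between the representatives of cells $a$ and $a'$. For buses $i\in a$ and $j\in a'$,

$$|D_{ij}-\widehat D_{aa'}|\le2h,\qquad \big|\bar u_k(1-D_{ij})-\lfloor\bar u_k\rfloor_h(1-\widehat D_{aa'})\big|\le\frac{3h}\delta\le\frac\sigma8.\tag{5}$$

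The *type* of a unit is $(\lfloor\bar s_k\rfloor_h,\lfloor\bar u_k\rfloor_h,\mathcal I_k)$. A *state* consists of a type, a cell $a$ and a nominal SoC $\hat s\in h\mathbb Z\cap[0,1]$. A *move* keeps the type and changes $(a,\hat s)$ to $(a',\hat s')$. It is *safe* if $a'$ contains an admissible bus and

$$\frac\sigma2\le\hat s'\le\lfloor\bar s_k\rfloor_h-\frac\sigma2,\qquad |\hat s'-\hat s|\le\lfloor\bar u_k\rfloor_h(1-\widehat D_{aa'})-\frac\sigma2.$$

The number $Q$ of moves is at most $(\varepsilon\delta)^{-O(1)}$.

*2) The graph.* A node in layer $t$ records the number of units in each state, a total energy in $\sum_ks_k(0)+\zeta\mathbb Z$, and the number of periods since the last meeting or the start. We keep a node only if this last number is below $L$ and

$$0\le\text{total energy}-\text{total nominal SoC}\le Kh.\tag{6}$$

Layer $0$ has one node, given by the initial cells and the nominal SoCs $\lfloor s_k(0)\rfloor_h$.

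An option at bus $i$ consists of at most $K$ safe moves and a withdrawal $x_i$. Each move must start in the cell of $i$ and have a type that admits $i$. The withdrawal must be a sum of one amount per move, each a multiple of $\zeta$ within $h$ of $\hat s'-\hat s$. The tally lists the number of moves of each kind, together with $(x_i)_+/\zeta$ and $(x_i)_-/\zeta$.

In period 1, the starting states at each bus must match the units actually there. We also form a meeting version of each period, in which only the depot may have moves.

A node in layer $t-1$, a version of period $t$, and a total tally with matching starting states determine a node in layer $t$. Apply Lemma 1 to that tally with tolerance $\eta/(2T)$. If it returns $x$, add an arc of weight

$$J_t(0)-J_t(x)-\kappa\sum_{\text{moves}}\widehat D_{aa'}.$$

There are at most $(K+1)^Q$ count vectors. The graph can therefore be built, and a longest path to layer $T$ found, efficiently.

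*3) Every path gives a plan.* In each period, assign the units to moves that start from their current states, respecting the initial buses in period 1. Each unit takes the bus and the charging amount of its move. After period $T$, it goes to any admissible bus in its final cell.

At a meeting, redistribute the amounts so that the errors $s_k(t)-\hat s_k(t)$ all become equal. All units are at one bus, so $x(t)$ does not change. By (6), the errors lie in $[0,h]$ after a meeting, as they do initially. Any other period changes an error by at most $h$. Consequently

$$|s_k(t)-\hat s_k(t)|\le Lh,\qquad |u_k(t)-(\hat s_k(t)-\hat s_k(t-1))|\le2Lh\le\sigma/8.$$

Together with safety and (5), these inequalities give all energy and power limits. The net value of the plan is at least the path weight minus $2h\kappa KT$.

*4) A good path exists.* Apply Theorem 3 to $P$. In the resulting plan $P'$, round each $s'_k(t)-s_k(0)$ down to a multiple of $\zeta$. This changes the saving by at most $\Lambda KT\zeta\le\eta/2$. Obtain nominal SoCs by rounding the new SoCs down to multiples of $h$.

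Then (6) holds, and each amount is within $h$ of its nominal change. The nominal SoCs and their changes are within $2h$ of those of $P'$. By (5) and the slack of $P'$, every move is safe. We obtain a path of weight at least

$$V(P')-R(P')-2h\kappa KT-\eta.$$

Since $4h\le\varepsilon$, step 3 and Theorem 3 show that the longest path yields net value at least $(1-\varepsilon)V(P)-R(P)-2\varepsilon\kappa KT-\eta$. Replacing $\varepsilon$ by $\varepsilon/2$ proves (2). ∎

### Proof of Corollary 1

A minor-closed family that excludes some planar graph has bounded treewidth [17]. So either Theorem 4 applies or $\mathcal G$ contains all planar graphs. In the latter case, use Theorem 1 with half-charged units, which satisfy both assumptions. A guarantee of $cV^\star-\eta$ with $\eta=c/4$ would distinguish its two cases. ∎

### Proof of Corollary 2

Put $\gamma=\varepsilon\delta^2$, and consider the auxiliary instance with initial SoCs $(1-\gamma)s_k(0)+\gamma\bar s_k/2$. It satisfies both assumptions with constant $\gamma/2$. The same affine map sends $P$ to an auxiliary plan with the same routes and saving at least $(1-\gamma)V(P)$.

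Apply Theorem 4 to obtain an auxiliary plan $\widetilde P$. Keep its routes and set $s_k(t)=(1-\varepsilon)\tilde s_k(t)+\varepsilon s_k(0)$ for $t\ge1$. This scales all amounts by $1-\varepsilon$ and changes each first-period amount by at most a further $\gamma$. The scaling frees at least $\varepsilon\delta^2=\gamma$ in (1), so the plan is feasible.

By convexity and the Lipschitz bound, its saving is at least $(1-\varepsilon)V(\widetilde P)-\gamma\Lambda K$. Since $R(\widetilde P)\le\kappa KT$, its net value is at least

$$
\begin{aligned}
&(1-\varepsilon)\big(V(\widetilde P)-R(\widetilde P)\big)-\varepsilon\kappa KT-\varepsilon\Lambda K\\
&\qquad\ge(1-3\varepsilon)V(P)-R(P)-2\varepsilon\kappa KT-\varepsilon\Lambda K-\eta.
\end{aligned}
$$

Replace $\varepsilon$ by $\varepsilon/3$. ∎

### Proof of Proposition 1

Both constructions use half-charged units with $\bar s_k=1$ and $\bar u_k=2$.

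*(a)* Take a 3-Partition instance as above and a star of ties with center $0$ and leaves $[K]$. All buses are admissible, all costs are $|g|$, $D=0$, $\kappa=0$, and the units start at the center. Let $T=3$, with nonzero loads

$$d_0(1)=K/2,\qquad d_j(2)=-a_j/B\ \ (j\in[K]),\qquad d_i(3)=1\ \ (i\in[M]).$$

Zero cost requires emptying the fleet, placing one unit at each leaf to collect $a_j/B$, and then grouping the units into total charges of $1$. So the optimal cost is zero exactly when a partition exists.

For fixed routes, scheduling is a minimum-cost flow problem with integer costs and quantities in $\frac1{2B}\mathbb Z$. A positive optimal cost is therefore at least $1/(2B)$. Since $V^\star\le2K$, guarantee (2) with $\varepsilon=\eta=1/(20KB)$ decides the instance.

*(b)* For some constant $c>1$, approximating minimum vertex cover within $c$ on cubic graphs is NP-hard [18]. Take such a graph with $N$ vertices, edge set $E$ and minimum cover size $\tau\ge|E|/3$.

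Build a star with one leaf per vertex, each with line limit $1/6$, and a depot leaf attached by a tie. The leaves are admissible, and $N$ units start at the depot. Put $D_{ij}=1/(N+1)$ for $i\ne j$ and $\kappa=N+1$, so each trip costs $1$. Equally spaced points on a segment verify Assumption 1(c).

Period 1 has zero costs. It is followed by one period for each edge $\{a,b\}$. In that period, the center has load $(N-1)/6$ and cost $12g_+$, leaves $a$ and $b$ have cost $12|g|$, and all other costs and loads are zero. The free leaves can supply only $(N-2)/6$. So the period saves at most $2$, and saves nothing unless a unit is at $a$ or $b$.

Parking units on a minimum cover, each discharging $1/6$ at most three times, gives net value $2|E|-\tau$. Conversely, suppose a plan visits a vertex set $S$ that leaves $r$ edges uncovered. Its net value is at most $2|E|-2r-|S|$, and $S$ extends to a cover of size at most $|S|+r$.

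Guarantee (2) without the term $\varepsilon\kappa KT$ would thus yield a cover of size at most $\tau+2\varepsilon|E|+\eta\le(1+6\varepsilon+\eta)\tau$. For small $\varepsilon$ and $\eta$, this implies P = NP. ∎
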